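# Repeated measurements in cautious convex suboptimization: Convergence under stationary noise and oracle rates under regular i.i.d. noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online minimization of an unknown convex function with a unique minimizer, using batches of measurements whose noise lies in a known compact convex set. The function is a linear combination of known continuous basis functions, including an unknown constant offset. Eising and Cortés proposed a procedure that returns a guaranteed upper bound at every step. It converges if the measurements are uniformly exciting and the noise is uniformly distributed on the assumed set. We keep their update and change how the measurements are collected. The iterates then converge almost surely to the minimizer for every stationary noise process in the assumed set, with no excitation condition and however conservative that set is. For i.i.d. noise satisfying a regularity condition, and with a suitable sampling schedule, the guaranteed bound converges as fast as that of an oracle who knows the minimizer, leading constant included. No procedure improves on this oracle. Lastly, for uniform noise on an ellipsoid and full-rank measurements, we find the limit law of the original procedure. With $k$ basis functions, its expected gap is asymptotically larger than the oracle's, by a factor of at least $k/(\pi\mathrm e)$.

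## I. Introduction

When a cost function is known only through noisy experiments, a safety-critical application needs both a good operating point and a bound on its cost that is certain to hold. A bound on the noise makes such guarantees possible. To be trusted, that bound is usually chosen with a margin, and the noise inside it may be biased or correlated. This raises two questions. Can the minimizer still be found while every reported bound remains valid? And what is the best bound that a given number of experiments can deliver?

*Literature review:* Eising and Cortés [1] introduced *cautious suboptimization*, which minimizes the pointwise maximum of all functions consistent with the data. Their online procedure alternates this step with measurements on a fixed pattern around the iterate. The resulting bounds are nonincreasing. They converge to the optimal value if the pattern is uniformly exciting and the noise is uniform on the assumed ellipsoid. No rate is given, and a simulation in [1] shows convergence to a wrong point under constant noise. The extension to vector-valued functions in [2] also obtains convergence by showing that the set of consistent parameters shrinks.

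The size of this set is a classical subject in set membership estimation [3]. Recent finite-sample bounds cover noise in a box [4] and in general convex sets [5]. For linear contextual bandits, [6] obtains logarithmic regret without persistent excitation. These results require a tight noise bound. Such a bound can be estimated from data [4], but the resulting guarantees hold only with high probability.

Our analysis uses several ideas from other areas. Estimation by sample minima is standard in nonregular regression [7], and keeping the best noisy observation has been studied in random search [8]. Comparing the best observation with that of an oracle is the subject of extreme bandits [9], [10], where no policy matches the oracle for all arm distributions [11]. We place measurements using the barycentric spanners of [12]. Our analysis of fixed patterns builds on a limit theorem of Marynych and Molchanov [13].

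*Statement of contributions:* We consider a convex function with a unique minimizer, a continuous basis, and an unknown constant offset. The key idea is to take all measurements of a batch at a single point. A conservative noise bound then adds the same limiting offset to the upper bounds at all points that are measured often, and a common offset does not move the minimizer. The parameter set need not shrink to a point. This leads to the following results.

1. We determine, for each noise realization, the smallest bound that any placement of measurements can guarantee (Theorem III.1).
2. We give a procedure that retains the safety properties of [1] and converges for every stationary noise process in the assumed set. It needs neither a tight noise bound nor excitation (Theorems IV.2 and IV.3).
3. For regular i.i.d. noise and an admissible schedule, the procedure is asymptotically optimal, constant included (Theorem IV.6). For uniform noise on an ellipsoid, its expected gap after $t$ batches is $(1+o(1))/(\lambda t)$, where the explicit constant $\lambda$ depends only on the ellipsoid.
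4. We show that fixed patterns have neither property. For a quadratic basis, every full-rank pattern can stall under constant noise. For uniform noise on an ellipsoid, we derive the limit law of any full-rank pattern and show that it loses a factor at least proportional to the number of basis functions (Section V).

Optimality refers throughout to the guaranteed bound as a function of the number of batches. We make no claim about computational cost.

## II. Problem statement

We write $\mathbb B$ for the closed Euclidean unit ball, $\kappa_d$ for its volume in $\mathbb R^d$, $\mathbf 1$ for the vector of ones, $\sigma_-$ for the smallest singular value, and $\Rightarrow$ for convergence in distribution. Ties in all optimization steps are broken by fixed measurable rules.

Let $b:\mathbb R^n\to\mathbb R^k$ collect the basis functions, and put $\phi^\gamma=\gamma^\top b$. The unknown function is $\hat\phi=\phi^{\hat\gamma}$.

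**Assumption 1 (Function class).** The map $b$ is continuous, and $\bar\gamma^\top b\equiv1$ for some $\bar\gamma\in\mathbb R^k$. The function $\hat\phi$ is convex and has a unique minimizer $z^*$, with value $\phi^*$.

In particular, the sublevel sets of $\hat\phi$ are compact, and $\hat\phi(z)\to\phi^*$ implies $z\to z^*$.

Measurements arrive in *batches* of size $T$. For batch $t\ge1$ we choose points $x_{t,1},\dots,x_{t,T}$ and observe
$$
Y_t=\Phi_t^\top\hat\gamma+W_t\in\mathbb R^T,\qquad \Phi_t=\begin{bmatrix}b(x_{t,1})&\cdots&b(x_{t,T})\end{bmatrix}.
$$

**Assumption 2 (Noise model).** All $W_t$ lie in a known compact convex set $\mathcal W\subset\mathbb R^T$.

Apart from the degenerate case of a single point, the noise sets of [1] are the ellipsoids
$$
\mathcal W=\{w:\|A(w-w_0)\|\le1\},\qquad A\text{ invertible}.\tag{1}
$$

Prior knowledge is a closed set $\Gamma_0\ni\hat\gamma$ that leaves the offset free, that is, $\Gamma_0+\mathbb R\bar\gamma=\Gamma_0$. The choice $\Gamma_0=\mathbb R^k$ is allowed. We say that the prior *certifies strict convexity* if $\Gamma_0=\Gamma'+\mathbb R\bar\gamma$, where $\Gamma'$ is compact and $\phi^\gamma$ is strictly convex for all $\gamma\in\Gamma'$. Define
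$$
\Gamma_t=\{\gamma:Y_t-\Phi_t^\top\gamma\in\mathcal W\},\qquad \Gamma_{0:t}=\Gamma_0\cap\dots\cap\Gamma_t,\qquad \phi^+(z;\Gamma)=\sup_{\gamma\in\Gamma}\phi^\gamma(z).
$$
The smallest bound on $\hat\phi(z)$ that the first $t$ batches guarantee is $\phi^+(z;\Gamma_{0:t})$.

Steps and measurements must be local. Relative to the current iterate, they are restricted to a compact convex set $\mathcal S$ with $0\in\operatorname{int}\mathcal S$.

The *fixed-pattern procedure* of [1] uses a set $\mathcal F$ of $T$ points and $\mathcal S=\operatorname{conv}\mathcal F$. It takes batch $t$ at $\tilde z_{t-1}+\mathcal F$, with matrix denoted $\Phi^{\mathcal F}(\tilde z_{t-1})$, and sets
$$
\tilde z_t\in\operatorname*{arg\,min}_{z\in\tilde z_{t-1}+\mathcal S}\phi^+(z;\Gamma_{0:t}),\qquad \tilde\delta_t=\phi^+(\tilde z_t;\Gamma_{0:t}).\tag{2}
$$
The convergence result in [1, Sec. IV] has three hypotheses:

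- an initial batch yields a compact parameter set $\Gamma'$ whose functions are all strictly convex;
- $\sigma_-(\Phi^{\mathcal F}(z))\ge a>0$ for all $z$, which requires $T\ge k$;
- the noise is drawn uniformly from (1).

**Remark II.1 (Relation to the setting of [1]).** If $\Gamma'$ has an interior point, each basis function is a difference of finite convex functions, so continuity of $b$ is automatic. If the constants are not in the span of the basis, one can append the constant function. In either case we take $\Gamma_0=\Gamma'+\mathbb R\bar\gamma$. Our convergence results and upper estimates then apply whenever the minimum of $\hat\phi$ is attained. If the constant was appended, the optimality statements refer to the enlarged class. •

**Problem 1 (Optimal online cautious suboptimization).** Under Assumptions 1 and 2:

(a) *(Best achievable bound)* find the smallest bound that $t$ batches can guarantee;

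(b) *(Convergence)* choose local measurements such that the iterates converge to $z^*$ even if $\mathcal W$ is conservative;

(c) *(Optimality)* attain the bound in (a) asymptotically, without knowing $z^*$ or the noise distribution.

## III. Limits of cautious suboptimization

This section resolves Problem 1(a). Define the *slack* of batch $t$, its running minimum, and the limit of that minimum by
$$
\xi_t=\max\{\eta\ge0:W_t-\eta\mathbf 1\in\mathcal W\},\qquad \xi_t^*=\min_{s\le t}\xi_s,\qquad c=\inf_{s\ge1}\xi_s .
$$
These quantities are not observed. They lie in $[0,\bar\xi]$, where $\bar\xi=\operatorname{diam}(\mathcal W)/\sqrt T$.

Call batch $s$ *repeated at $x$* if all its points equal $x$. From such a batch we can compute
$$
u_s=\max\{y\in\mathbb R:Y_s-y\mathbf 1\in\mathcal W\}.
$$

**Theorem III.1 (Oracle bound).** *Let Assumptions 1 and 2 hold. For every placement of the measurements, every noise sequence, and every $t\ge1$,*
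$$
\phi^+(z;\Gamma_{0:t})\ge\hat\phi(z)+\xi_t^*\quad\text{for all }z.\tag{3}
$$
*If batch $s\le t$ is repeated at $x$, then*
$$
\phi^+(x;\Gamma_{0:t})\le u_s=\hat\phi(x)+\xi_s.\tag{4}
$$

*Proof.* Let $\gamma=\hat\gamma+\xi_t^*\bar\gamma\in\Gamma_0$. Since $\Phi_s^\top\bar\gamma=\mathbf 1$, we have $Y_s-\Phi_s^\top\gamma=W_s-\xi_t^*\mathbf 1$. For $s\le t$ this vector lies on the segment from $W_s$ to $W_s-\xi_s\mathbf 1$, hence in $\mathcal W$. Thus $\gamma\in\Gamma_{0:t}$, which gives (3).

For a batch repeated at $x$, we have $Y_s=\hat\phi(x)\mathbf 1+W_s$, and $\gamma\in\Gamma_s$ means $Y_s-\phi^\gamma(x)\mathbf 1\in\mathcal W$. This gives (4). ∎

Consequently no procedure, even an adaptive or nonlocal one, guarantees a value below
$$
\delta_t^{\rm or}:=\phi^*+\xi_t^* .
$$
An oracle that knows $z^*$ attains this value by repeating every batch there. Its bound decreases to $\phi^*+c$, so the offset $c$ is unavoidable. For random noise, we measure the oracle's speed by
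$$
\mu(m):=\mathbb E[\xi_m^*-c].
$$
Bounded convergence gives $\mu(m)\to0$. For i.i.d. noise, $c$ is almost surely the essential infimum of $\xi_1$, and
$$
\mu(m)=\int_0^{\bar\xi}\mathbb P(\xi_1>c+\eta)^m\,d\eta.\tag{5}
$$
This formula extends $\mu$ to a convex nonincreasing function of real $m\ge1$.

**Lemma III.2 (Oracle rates).** *Let the noise be i.i.d., and suppose that, for some $\lambda,\alpha>0$,*
$$
\mathbb P(\xi_1\le c+\eta)\sim\lambda\eta^\alpha\quad\text{as }\eta\downarrow0.\tag{6}
$$
*Then $\mathbb P\big((\lambda t)^{1/\alpha}(\xi_t^*-c)>x\big)\to\exp(-x^\alpha)$ for $x>0$, and $\mu(m)\sim C_\alpha(\lambda m)^{-1/\alpha}$, where $C_\alpha=\int_0^\infty\exp(-x^\alpha)\,dx$. Condition (6) holds in the following cases:*

1. *The noise is uniform on (1). Then $c=0$, $\alpha=1$, and $\lambda=\|A\mathbf 1\|\,\kappa_{T-1}/\kappa_T$.*
2. *$\mathcal W=r_2\mathbb B$ and the noise is uniform on $r_1\mathbb B$, with $0<r_1<r_2$. Then $c=(r_2-r_1)/\sqrt T$ and $\alpha=(T+1)/2$.*

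*Proof.* The first limit follows from independence. By (6), there is $\lambda'>0$ with $\mathbb P(\xi_1\le c+\eta)\ge\lambda'\eta^\alpha$ on $[0,\bar\xi]$. Substituting $\eta=x(\lambda m)^{-1/\alpha}$ in (5) and using dominated convergence gives the second.

In case 1, map $\mathcal W$ onto $\mathbb B$ by $w\mapsto A(w-w_0)$. The set $\{\xi_1\le\eta\}$ meets each chord parallel to $A\mathbf 1$ in a segment. Its length is the smaller of $\eta\|A\mathbf 1\|$ and the length of the chord. The volume of the set is therefore asymptotic to $\eta\|A\mathbf 1\|\kappa_{T-1}$.

In case 2, write $W_1=w\mathbf 1/\sqrt T+y$ with $y\perp\mathbf 1$. Then $\sqrt T\xi_1=w+(r_2^2-\|y\|^2)^{1/2}$, where $|w|\le(r_1^2-\|y\|^2)^{1/2}$. For fixed $y$, the minimum of $\sqrt T\xi_1-(r_2-r_1)$ is
$$
d(y)=(r_2^2-\|y\|^2)^{1/2}-(r_1^2-\|y\|^2)^{1/2}-(r_2-r_1).
$$
This is strictly increasing in $\|y\|$ and asymptotic to $(r_2-r_1)\|y\|^2/(2r_1r_2)$ at $0$, which identifies $c$. For small $\eta$, the set $\{\xi_1\le c+\eta\}$ has volume $\int(\sqrt T\eta-d(y))_+\,dy$. Since $y$ ranges over $T-1$ dimensions, this is asymptotic to a positive multiple of $\eta^{(T+1)/2}$. ∎

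## IV. Online cautious optimization with repeated measurements

Theorem III.1 suggests spending a few batches on locating $z^*$ and repeating the others at the best available guess. We first describe such a procedure. We then address Problems 1(b) and 1(c) in turn.

### A. The procedure and its safety

To interpolate without a rank condition, we use a known construction.

**Lemma IV.1 (Barycentric spanner, cf. [12]).** *Under Assumption 1, let $\mathcal C\subset\mathbb R^n$ be nonempty and compact. There are points $\zeta_1,\dots,\zeta_k\in\mathcal C$ and functions $L_1,\dots,L_k$ in the span of the basis such that, for all $x\in\mathcal C$,*
$$
b(x)=\sum_{i=1}^kL_i(x)b(\zeta_i),\qquad |L_i(x)|\le1,\qquad\sum_{i=1}^kL_i(x)=1.
$$

*Proof.* Let $d=\dim\operatorname{span}b(\mathcal C)$. Choose $\zeta_1,\dots,\zeta_d\in\mathcal C$ to maximize $|\det[b(\zeta_1)\cdots b(\zeta_d)]|$, computed in coordinates on this span. By Cramer's rule, the coefficients of $b(x)$ in the resulting basis are linear in $b(x)$ and at most $1$ in absolute value. For $i>d$, take $L_i=0$ and any $\zeta_i\in\mathcal C$. Multiplying the first identity by $\bar\gamma^\top$ gives the last. ∎

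A *schedule* is a sequence of pairs of positive integers $(m_j,\ell_j)$, fixed in advance. Put $t_0=0$ and $t_j=t_{j-1}+km_j+\ell_j$.

**Algorithm 1.** Given $z_0$, perform the following steps in each round $j\ge1$, with $\mathcal S_j=z_{j-1}+\mathcal S$.

1. Apply Lemma IV.1 to $\mathcal S_j$. For each $i$, take a block of $m_j$ consecutive batches repeated at $\zeta_i$. Let $v_i$ be the smallest $u_s$ in this block.
2. Let $x_j$ minimize $\sum_iv_iL_i(x)$ over $\mathcal S_j$. Take a block of $\ell_j$ batches repeated at $x_j$.
3. Set
$$
z_j\in\operatorname*{arg\,min}_{z\in\mathcal S_j}\phi^+(z;\Gamma_{0:t_j}),\qquad\delta_j=\phi^+(z_j;\Gamma_{0:t_j}).
$$

Step 3 is the update (2). It is well defined because $\phi^+$ is lower semicontinuous and is finite at $x_j$ by (4). Any batch size $T\ge1$ is allowed.

Let $M_{j,i}\ge0$ be the minimum of $\xi_s-c$ over the block at $\zeta_i$ in round $j$. Let $M_{j,0}$ be the same minimum over the block at $x_j$. Define
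$$
E_j=\sum_{i=1}^kM_{j,i},\qquad R_j=M_{j,0}+2E_j,\qquad g_j=\delta_j-\phi^*-c.
$$
Also put $g_0=\hat\phi(z_0)-\phi^*$ and $\bar g=g_0+(2k+1)\bar\xi$. Fix $D\ge1$ such that $z^*-z\in D\mathcal S$ whenever $\hat\phi(z)\le\phi^*+\bar g$.

**Theorem IV.2 (Guarantees for arbitrary noise).** *Under Assumptions 1 and 2, for every schedule and every noise sequence, Algorithm 1 satisfies the following:*

1. *For $j\ge1$, we have $\hat\phi(z_j)\le\delta_j$ and $\delta_{j+1}\le\delta_j$. If the prior certifies strict convexity, Step 3 is a strictly convex problem, and $z_{j+1}\ne z_j$ implies $\delta_{j+1}<\delta_j$.*
2. *For $j\ge1$,*
$$
0\le\hat\phi(z_j)-\phi^*\le g_j\le(1-1/D)\,g_{j-1}+R_j.\tag{7}
$$
3. *If $\liminf_jR_j=0$, then $z_j\to z^*$ and $\delta_j\downarrow\phi^*+c$. If $R_j=0$ infinitely often, both limits are reached after finitely many rounds.*

*Proof.* 1) The two inequalities hold because $\hat\gamma\in\Gamma_{0:t_{j+1}}\subseteq\Gamma_{0:t_j}$ and $z_j\in\mathcal S_{j+1}$. If the prior certifies strict convexity, the first batch bounds the offset, so $\Gamma_{0:t_j}$ is compact. Then $\phi^+$ is an attained maximum of strictly convex functions and is itself strictly convex. Its minimizer on $\mathcal S_{j+1}$ is unique, which gives the strict decrease.

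2) The lower bound on $g_j$ follows from (3). By (4), $v_i=\hat\phi(\zeta_i)+c+M_{j,i}$. Lemma IV.1 therefore gives
$$
\sum_iv_iL_i(x)=\hat\phi(x)+c+\sum_iL_i(x)M_{j,i}\quad\text{on }\mathcal S_j.
$$
Since $x_j$ minimizes this function, every $y\in\mathcal S_j$ satisfies
$$
\hat\phi(x_j)-\hat\phi(y)\le\sum_{i=1}^k\big(L_i(y)-L_i(x_j)\big)M_{j,i}\le2E_j.\tag{8}
$$
Again by (4), $\delta_j\le\hat\phi(x_j)+c+M_{j,0}$. Hence
$$
g_j\le\hat\phi(y)-\phi^*+R_j\quad\text{for all }y\in\mathcal S_j.\tag{9}
$$
Taking $j=1$ and $y=z_0$ gives $g_1\le\bar g$. By monotonicity, $\hat\phi(z_j)-\phi^*\le g_j\le\bar g$ for all $j\ge0$. Thus $y=z_{j-1}+(z^*-z_{j-1})/D$ lies in $\mathcal S_j$. Convexity gives $\hat\phi(y)-\phi^*\le(1-1/D)g_{j-1}$, and (9) yields (7).

3) The sequence $(g_j)_{j\ge1}$ decreases to some $g_\infty\ge0$. By (7), $g_\infty\le D\liminf_jR_j=0$, so $z_j\to z^*$. In particular $z^*\in\mathcal S_j$ for all large $j$. If $R_j=0$ for such a $j$, then (9) with $y=z^*$ gives $g_j=0$, and the same holds in all later rounds. ∎

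### B. Convergence under stationary noise

The condition in Theorem IV.2.3 asks only that the slacks return close to their own infimum. The noise need not approach the boundary of $\mathcal W$.

**Theorem IV.3 (Convergence without tightness or excitation).** *Let Assumptions 1 and 2 hold, and let $(W_t)$ be strictly stationary. For every schedule,*
$$
\mathbb E[g_j]\le(1-1/D)^jg_0+\sum_{i=1}^j(1-1/D)^{j-i}\big(\mu(\ell_i)+2k\mu(m_i)\big).\tag{10}
$$
*If $m_j,\ell_j\to\infty$, then almost surely $z_j\to z^*$ and $\delta_j\downarrow\phi^*+c$.*

*Proof.* The blocks occupy deterministic time intervals. By stationarity, the smallest slack in a block of length $m$ has the same mean as $\xi_m^*$. Hence $\mathbb E[R_j]=\mu(\ell_j)+2k\mu(m_j)$, and iterating (7) gives (10). If $m_j,\ell_j\to\infty$, then $\mathbb E[R_j]\to0$. Fatou's lemma gives $\liminf_jR_j=0$ almost surely, so Theorem IV.2.3 applies. ∎

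This resolves Problem 1(b), and by (3) the limit $\phi^*+c$ cannot be improved. The noise may be biased, dependent, and nonergodic. Under constant noise we have $R_j=0$ for all $j$, so the exact minimizer is found in finitely many rounds.

**Remark IV.4 (Vanishing uncertainty).** The conclusion of [1] on the size of the parameter set is also retained. Suppose the noise is i.i.d. uniform on (1), $\mathcal S=\operatorname{conv}\mathcal F$, and $\sigma_-(\Phi^{\mathcal F}(z))\ge a$ for all $z$. Define $M^-_{j,i}$ like $M_{j,i}$, with $-\mathbf 1$ in place of $\mathbf 1$. By symmetry the two have the same law.

For $\gamma,\gamma'\in\Gamma_{0:t_j}$, we have $|\phi^\gamma(\zeta_i)-\phi^{\gamma'}(\zeta_i)|\le M_{j,i}+M^-_{j,i}$. By Lemma IV.1, the sum of these bounds dominates $|\phi^\gamma-\phi^{\gamma'}|$ on $z_{j-1}+\mathcal F$. Hence $\mathbb E[\operatorname{diam}\Gamma_{0:t_j}]\le2k\sqrt T\,\mu(m_j)/a$. •

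### C. Matching the oracle

To address Problem 1(c), we require the oracle's rate to decay polynomially in the following sense.

**Assumption 3 (Regular i.i.d. noise).** The $W_t$ are i.i.d., and there are $C\ge2$ and $\beta>0$ such that $0<\mu(m)\le C\mu(2m)$ and $\mu(m)\le Cm^{-\beta}$ for all real $m\ge1$.

By Lemma III.2, this holds whenever (6) does. The algorithm does not use $C$ or $\beta$.

Let $K:\mathbb N\to\mathbb N$ be nondecreasing and unbounded, with $1\le K(t)\le1+\log(1+t)$. Consider the schedule
$$
m_j=\left\lceil\frac{1+t_{j-1}}{K(t_{j-1})^2}\right\rceil,\qquad\ell_j=K(t_{j-1})\,m_j.\tag{11}
$$
How fast $K$ may grow depends on the flatness of $\hat\phi$ near $z^*$, which we measure by
$$
\omega(\eta)=\max\{\|b(x)-b(z^*)\|:\hat\phi(x)\le\phi^*+\eta\}.
$$
Assumption 1 gives $\omega(\eta)\to0$ as $\eta\downarrow0$. We call $K$ *admissible* if
$$
K(t)^p\,\omega(t^{-1/p})\to0\quad\text{for every integer }p\ge1.\tag{12}
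$$
The next result provides admissible choices that do not require knowledge of $\hat\gamma$. Its second case is the convexity hypothesis of [1].

**Lemma IV.5 (Admissible schedules).** *Let Assumption 1 hold.*

1. *If $b$ is real analytic, or if $b$ is locally Lipschitz and $\hat\phi$ is strongly convex, then $K(t)=1+\lfloor\log(1+t)\rfloor$ is admissible.*
2. *If the prior certifies strict convexity, there is an admissible $K$ that depends only on $b$ and $\Gamma'$.*

*Proof.* 1) In both cases $b$ is Lipschitz near $z^*$, and there $\|x-z^*\|\le C'(\hat\phi(x)-\phi^*)^\theta$ for some $C',\theta>0$. Under strong convexity this holds with $\theta=1/2$. For analytic $b$ it is the Łojasiewicz inequality at the isolated zero $z^*$ of $\hat\phi-\phi^*$ [14]. Thus $\omega(\eta)=O(\eta^\theta)$, which gives (12).

2) For an integer $r\ge1$, let $\omega_r(\eta)$ be the supremum of $\|b(x)-b(y)\|$ over all $\gamma\in\Gamma'$ and $x,y\in r\mathbb B$ with $\phi^\gamma(x),\phi^\gamma(y)\le\min_{r\mathbb B}\phi^\gamma+\eta$. Then $\omega_r(\eta)\to0$ as $\eta\downarrow0$. Otherwise, compactness would produce a strictly convex function with two minimizers on $r\mathbb B$.

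Choose integers $\tau_1<\tau_2<\cdots$ with $\tau_i\ge\mathrm e^i$ and $i^{i+1}\omega_r(\tau_i^{-1/i})\le1$ for all $r\le i$. Set $K(t)=i$ for $\tau_i\le t<\tau_{i+1}$, and $K(t)=1$ for $t<\tau_1$.

Given $\hat\gamma$, take $r$ such that $r\mathbb B$ contains $\{\hat\phi\le\phi^*+1\}$. Then $\omega\le\omega_r$ on $[0,1]$. Whenever $i=K(t)\ge\max\{p,r,2\}$, we obtain $K(t)^p\omega(t^{-1/p})\le i^i\omega_r(\tau_i^{-1/i})\le1/i$. ∎

Let $z(t)$ and $\delta(t)$ be the outputs of the last round completed within $t$ batches. We can now state the main result.

**Theorem IV.6 (Asymptotic optimality).** *Let Assumptions 1–3 hold, and run Algorithm 1 with the schedule (11) and an admissible $K$. Then, for $t\ge t_1$,*
$$
0\le\hat\phi(z(t))-\phi^*\le\delta(t)-\delta_t^{\rm or},\tag{13}
$$
*and $\mathbb E[\delta(t)-\delta_t^{\rm or}]=o(\mu(t))$. The latter is equivalent to*
$$
\lim_{t\to\infty}\frac{\mathbb E[\delta(t)]-\phi^*-c}{\mathbb E[\delta_t^{\rm or}]-\phi^*-c}=1.
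$$

*Proof.* Inequality (13) follows from (3), since $\xi_t^*$ is nonincreasing. With $g(t)=\delta(t)-\phi^*-c$, it remains to show that $\limsup_t\mathbb E[g(t)]/\mu(t)\le1$.

Put $q=\log_2C$. Iterating the first inequality of Assumption 3 gives
$$
\mu(t/x)\le Cx^q\mu(t)\quad\text{for }1\le x\le t.\tag{14}
$$
In particular, $\mu(t)\ge\mu(1)/(Ct^q)$. Fix $\varepsilon\in(0,1/6)$ and an integer $p>\max\{2/\beta,2q\}$. All statements below hold for $t$ beyond a deterministic threshold.

*Counting batches.* By (11), $t_j/t_{j-1}\to1$ and $km_j/\ell_j\to0$. Consider the sets of rounds
$$
\mathcal I=\{j:\varepsilon t\le t_{j-1}<2\varepsilon t\},\qquad\mathcal J=\{j:2\varepsilon t\le t_{j-1},\ t_j\le t\}.
$$
Then $|\mathcal I|\to\infty$ and $N:=\sum_{j\in\mathcal J}\ell_j\ge(1-3\varepsilon)t$. These rounds contain at most $t$ blocks, each of length at least $\underline m:=\varepsilon t/K(t)^2$.

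*Controlling all blocks.* Let $\tau=\lceil\sqrt t\rceil$. By Markov's inequality, the minimum of $\xi_s-c$ over $\tau$ batches exceeds $2\mu(\tau)$ with probability at most $1/2$. Let $\mathcal G$ be the event that $M_{j,i}\le2\mu(\tau)$ for all $j\in\mathcal I\cup\mathcal J$ and $0\le i\le k$. Splitting each block into groups of $\tau$ batches gives
$$
\mathbb P(\mathcal G^{\mathsf c})\le t\,2^{-\lfloor\underline m/\tau\rfloor}=o(\mu(t)),\tag{15}
$$
because the middle term decays faster than every power of $t$. On $\mathcal G$, all these rounds satisfy $R_j\le(4k+2)Ct^{-\beta/2}\le t^{-1/p}$.

*Localizing the iterates.* Choose $\rho>0$ with $2\rho\mathbb B\subseteq\mathcal S$, and let $\mathcal N=z^*+\rho\mathbb B$. Choose $\eta_0>0$ with $\{\hat\phi\le\phi^*+\eta_0\}\subseteq\mathcal N$. On $\mathcal G$, iterating (7) over $\mathcal I$ shows that its last round $j'$ satisfies
$$
g_{j'}\le(1-1/D)^{|\mathcal I|}\bar g+Dt^{-1/p}\le\eta_0.
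$$
By monotonicity, every $j\in\mathcal J$ then has $z_{j-1}\in\mathcal N$, and hence $\mathcal N\subseteq\mathcal S_j$. Taking $y=z^*$ in (8) gives $\hat\phi(x_j)-\phi^*\le t^{-1/p}\le\eta_0$. In particular $x_j\in\mathcal N$.

*Improving the estimate at $x_j$.* The map $\gamma\mapsto\max_{\mathcal N}|\phi^\gamma|$ is a norm on $\operatorname{span}b(\mathcal N)$. Projecting $\gamma$ orthogonally onto this subspace does not change $\phi^\gamma$ on $\mathcal N$. Hence there is a constant $C_b$ such that
$$
|\phi^\gamma(x)-\phi^\gamma(z^*)|\le C_b\|b(x)-b(z^*)\|\max_{\mathcal N}|\phi^\gamma|
$$
for all $\gamma$ and all $x\in\mathcal N$. Apply this to the functions $L_i$, which are bounded by $1$ on $\mathcal N\subseteq\mathcal S_j$. The first inequality in (8) then gives, on $\mathcal G$,
$$
\hat\phi(x_j)-\phi^*\le C_b\,\omega(t^{-1/p})\,E_j\quad\text{for all }j\in\mathcal J.\tag{16}
$$

*Using the best batch.* Among the $N$ batches taken in Step 2 of the rounds in $\mathcal J$, let $\sigma$ be the first with the smallest slack, and let $J$ be its round. By monotonicity, (4), and (16), on $\mathcal G$ we have
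$$
g(t)\le g_J\le(\xi_\sigma-c)+C_b\,\omega(t^{-1/p})\,E_J.
$$
The index $J$ depends only on the noise in Step 2, while the $E_j$ depend only on the noise in Step 1. These two sets of batch indices are deterministic and disjoint. Hence $J$ is independent of $(E_j)$, and $\mathbb E[E_J]\le k\mu(\underline m)$. Since $g(t)\le\bar g$ always,
$$
\mathbb E[g(t)]\le\mu(N)+C_bk\,\omega(t^{-1/p})\,\mu(\underline m)+\bar g\,\mathbb P(\mathcal G^{\mathsf c}).
$$
By (14), $\mu(\underline m)\le C\varepsilon^{-q}K(t)^p\mu(t)$. The last two terms are therefore $o(\mu(t))$, by (12) and (15). For the first term, monotonicity and convexity of $\mu$ give
$$
\mu(N)\le(1-6\varepsilon)\mu(t)+6\varepsilon\mu(t/2)\le(1+6C\varepsilon)\mu(t).
$$
Letting $t\to\infty$ and then $\varepsilon\downarrow0$ completes the proof. ∎

Combining Theorem IV.6 with Lemma III.2 and Slutsky's theorem gives explicit rates.

**Corollary IV.7 (Exact rates).** *In the setting of Theorem IV.6, suppose that (6) holds. Then the law of $(\lambda t)^{1/\alpha}(\delta(t)-\phi^*-c)$ converges to the distribution with tail $\exp(-x^\alpha)$, and its mean converges to $C_\alpha$. In particular, for noise uniform on (1),*
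$$
\mathbb E[\delta(t)]-\phi^*\sim\frac{\kappa_T}{\kappa_{T-1}\|A\mathbf 1\|}\cdot\frac1t,\qquad\mathbb E[\hat\phi(z(t))]-\phi^*=o(1/t).
$$

The leading constant does not depend on $n$, $k$, the basis, or the unknown function. These affect only the lower-order terms, and hence how soon the asymptotic regime is reached.

## V. Fixed measurement patterns

We now return to the procedure (2), to see whether the change of measurements was needed. The first result shows that the failure under constant noise simulated in [1] occurs for every full-rank pattern.

**Proposition V.1 (Stalling under constant noise).** *Let $b(z)=(1,z^\top,z^\top z)^\top$, $\mathcal W=\mathbb B$, $\Gamma_0=\mathbb R^k$, and $\tilde z_0=0$. For every pattern such that $\Phi=\Phi^{\mathcal F}(0)$ has full row rank, there are a parameter $\hat\gamma$ and a constant noise sequence for which all functions consistent with the first batch are strictly convex, yet $\tilde z_t=0\ne z^*$ for all $t$.*

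*Proof.* The function $\psi(z)=(b(z)^\top(\Phi\Phi^\top)^{-1}b(z))^{1/2}$ is smooth. Put
$$
\gamma^\circ=(0,-\nabla\psi(0)^\top,h)^\top,\qquad\mathcal E=\{\gamma:\|\Phi^\top(\gamma-\gamma^\circ)\|\le1\},
$$
with $h$ so large that every $\gamma\in\mathcal E$ has a positive last entry. Then $\phi^+(\cdot;\mathcal E)=\phi^{\gamma^\circ}+\psi$ is strictly convex and has zero gradient at $0$.

Since $\mathcal E$ has an interior point, it contains some $\hat\gamma$ with nonzero linear part, so that $z^*\neq0$. Take $W_t=\Phi^\top(\gamma^\circ-\hat\gamma)\in\mathcal W$. Every batch at $0+\mathcal F$ then yields the parameter set $\mathcal E$, so the iterate never moves. ∎

On the same instance, Algorithm 1 finds $z^*$ in finitely many rounds.

Next we consider uniform noise. Take a stationary isotropic Poisson hyperplane process in $\mathbb R^d$, normalized so that a unit segment meets one hyperplane on average. Let $Z_d$ be the cell containing the origin. We use two known facts.

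**(P1)** If $V_1,V_2,\dots$ are i.i.d. uniform on $\mathbb B\subset\mathbb R^T$, then $t\bigcap_{s\le t}(\mathbb B-V_s)\Rightarrow\nu^{-1}Z_T$ in the Hausdorff metric, where $\nu=\kappa_{T-1}/\kappa_T$ [13, Thm. 5.1].

**(P2)** The cell $Z_d$ is almost surely a polytope with the origin in its interior, and its law is rotation invariant. Its section by a $k$-dimensional linear subspace is distributed as $Z_k$. Moreover, $\mathbb E[1/\operatorname{vol}Z_d]$ equals the mean number of cells per unit volume, which is $2^{-d}\kappa_d$ [15, Secs. 4.4, 10.3, 10.4].

Write $h_Q(u)=\max_{v\in Q}u^\top v$, and let $H_k=h_{Z_k}(u)$ for a fixed unit vector $u$.

**Theorem V.2 (Limit law for fixed patterns).** *Let Assumption 1 hold, let $\hat\gamma\in\operatorname{int}\Gamma_0$, and let $\Phi^{\mathcal F}(z)$ have full row rank for all $z$. Let the noise be i.i.d. uniform on (1). Put $\lambda=\nu\|A\mathbf 1\|$ and $G=A\Phi^{\mathcal F}(z^*)^\top$. Then $\tilde z_t\to z^*$ almost surely, and*
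$$
\lambda t\,(\tilde\delta_t-\phi^*)\Rightarrow\chi H_k,\qquad\chi:=\|A\mathbf 1\|\sqrt{b(z^*)^\top(G^\top G)^{-1}b(z^*)}\ \ge1.
$$
*Moreover, $\liminf_t\lambda t\,\mathbb E[\tilde\delta_t-\phi^*]\ge\chi\,\mathbb E[H_k]$, where $\mathbb E[H_k]>1$ and $\mathbb E[H_k]\ge k/(\pi\mathrm e)$.*

*Proof.* Put $V_s=-A(W_s-w_0)$ and $G_s=A\Phi^{\mathcal F}(\tilde z_{s-1})^\top$. The $V_s$ are i.i.d. uniform on $\mathbb B$, and $\hat\gamma+\Delta\in\Gamma_s$ if and only if $\|V_s+G_s\Delta\|\le1$.

*Convergence.* We have $\hat\phi(\tilde z_t)\le\tilde\delta_t\le\phi^+(\tilde z_0;\Gamma_1)$. The last term has a deterministic bound, since $\Gamma_1$ contains $\hat\gamma$ and has bounded diameter. The iterates therefore stay in a deterministic compact set, and the singular values of all $G_s$ lie in some interval $[a_1,a_2]$ with $a_1>0$.

Fix $\Delta\ne0$. Given the past, the event
$$
V_s^\top G_s\Delta/\|G_s\Delta\|>1-a_1\|\Delta\|/2
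$$
has a fixed positive probability, so almost surely it occurs for some $s$. That batch excludes $\hat\gamma+\Delta'$ whenever $\|\Delta'-\Delta\|<a_1\|\Delta\|/(2a_2)$. Countably many such balls cover $\mathbb R^k\setminus\{0\}$. Hence the nested compact sets $\Gamma_{0:t}$ shrink to $\{\hat\gamma\}$ almost surely, and $\phi^+(\cdot;\Gamma_{0:t})\to\hat\phi$ uniformly on compact sets.

The convexity argument used for (7) now gives $\tilde\delta_t-\phi^*\le(1-1/D')(\tilde\delta_{t-1}-\phi^*)+o(1)$ for some $D'\ge1$. Thus $\tilde\delta_t\to\phi^*$, $\tilde z_t\to z^*$, and $G_t\to G$ almost surely.

*Limit law.* Define
$$
Q_t=\{\Delta:G_s\Delta\in t(\mathbb B-V_s)\text{ for all }s\le t\}=t(\Gamma_1\cap\dots\cap\Gamma_t-\hat\gamma).
$$
Define $P_t$ in the same way with $G$ in place of $G_s$. We compare these sets through their gauges (Minkowski functionals). Among convex bodies with the origin in their interior, Hausdorff convergence is equivalent to uniform convergence of the gauges on the unit sphere. By (P1), $P_t\Rightarrow P:=\{\Delta:G\Delta\in\nu^{-1}Z_T\}$.

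The gauge of $t(\mathbb B-V_s)$ has Lipschitz constant $1/(t(1-\|V_s\|))$. On the unit sphere, the gauges of $P_t$ and $Q_t$ therefore differ by at most
$$
\varepsilon_t=\max_{s\le t}\frac{\|G_s-G\|}{t(1-\|V_s\|)}.
$$
For fixed $s_0$, the terms with $s\le s_0$ tend to zero almost surely. For the remaining terms, a union bound gives $\mathbb P(\min_{s\le t}t(1-\|V_s\|)\le x)\le Tx$, while $\sup_{s>s_0}\|G_s-G\|\to0$ almost surely as $s_0\to\infty$. Hence $\varepsilon_t\to0$ in probability, and $Q_t\Rightarrow P$.

With probability tending to one, $\hat\gamma+Q_t/t\subseteq\Gamma_0$ and $z^*\in\tilde z_{t-1}+\mathcal S$. In that case,
$$
h_{Q_t}(b(\tilde z_t))\le t(\tilde\delta_t-\phi^*)\le h_{Q_t}(b(z^*)).
$$
Since $b(\tilde z_t)\to b(z^*)$, we obtain $t(\tilde\delta_t-\phi^*)\Rightarrow h_P(b(z^*))$.

Let $\Sigma=(G^\top G)^{1/2}$. The map $G\Sigma^{-1}$ is an isometry, so by (P2) the set $P$ is distributed as $\nu^{-1}\Sigma^{-1}Z_k$. Rotation invariance gives the stated limit. Since $\|\Sigma\bar\gamma\|=\|G\bar\gamma\|=\|A\mathbf 1\|$, the Cauchy–Schwarz inequality gives $1=\bar\gamma^\top b(z^*)\le\chi$. The lower bound on the mean follows from Fatou's lemma.

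*The constant.* The radial function of $Z_k$ in any direction is exponentially distributed with mean $1$. Assumption 1 forces $k\ge2$. In such dimensions, the support function of a polytope with the origin in its interior strictly exceeds its radial function in almost every direction. Averaging over directions gives $\mathbb E[H_k]>1$.

Urysohn's inequality states that the spherical average of $h_{Z_k}$ is at least $(\operatorname{vol}Z_k/\kappa_k)^{1/k}$. By Jensen's inequality and (P2),
$$
\mathbb E[H_k]\ge\kappa_k^{-1/k}\big(\mathbb E[1/\operatorname{vol}Z_k]\big)^{-1/k}=2\kappa_k^{-2/k}\ge\frac{k}{\pi\mathrm e},
$$
where the last step uses $\kappa_k\le(2\pi\mathrm e/k)^{k/2}$. ∎

The proof does not use the invariance of $\Gamma_0$ under offsets. It therefore also covers the choice $\Gamma_0=\Gamma'$ made in [1]. For comparison, Corollary IV.7 gives $\lambda t\,\mathbb E[\delta(t)-\phi^*]\to1$ for Algorithm 1.

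The factor $\chi$ can also be large. If $\mathcal W$ is a ball, $T=k$, and $0\in\mathcal F$, then $b(z^*)$ is a column of the invertible matrix $\Phi^{\mathcal F}(z^*)$, so $\chi=\sqrt k$. The total loss is then a factor of at least $k^{3/2}/(\pi\mathrm e)$.

## VI. Example

We evaluate the results on the example of [1]. There $n=2$, $\hat\phi(z)=1+z^\top z$, $b(z)=(1,z^\top,z^\top z)^\top$, $T=k=4$, and $\mathcal W=\sqrt{30}\,\mathbb B$. The basis is analytic, so the logarithmic choice of $K$ in Lemma IV.5 is admissible.

For i.i.d. noise uniform on $\mathcal W$, Corollary IV.7 gives
$$
\mathbb E[\delta(t)]-1\sim\frac{3\pi\sqrt{30}}{16\,t}\approx\frac{3.23}{t}.
$$
The pattern used in [1] contains the origin, so $\chi=2$. By Theorem V.2, its expected gap is asymptotically more than twice as large.

Next, suppose that the noise is uniform on a ball of only half the assumed radius. This case is not covered by the convergence result of [1]. Algorithm 1, unchanged, still gives $z(t)\to0$ almost surely. Its bound decreases to $1+\sqrt{30}/4$, with an expected excess of exact order $t^{-2/5}$. By Theorem III.1, no placement of measurements improves the limit, the exponent, or the leading constant.

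Lastly, for constant noise, the simulation in [1] converges to $(0.1519,\,0.1519)^\top$. By Theorem IV.2, Algorithm 1 reaches the origin exactly after finitely many rounds.

## VII. Conclusions

We have shown that, for convex functions with a unique minimizer and an unknown offset, cautious suboptimization does not require the parameter set to shrink to a point. Repeating the measurements of each batch at one point turns a conservative noise bound into a common offset. This gives convergence for all stationary noise in the assumed set, without an excitation condition. For regular i.i.d. noise and admissible schedules, the guaranteed bound is asymptotically as good as that of an oracle who knows the minimizer.

Several questions remain open. Theorem IV.6 is asymptotic, and the best finite-sample dependence on $k$ and $D$ in (10) is not determined here. The construction of the spanner and the minimization in Step 2 can be nonconvex, so efficient approximations would be useful. It would also be of interest to find the optimal placement of measurements when the basis contains no constant offset, and to treat the vector-valued setting of [2].
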